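# Sharp Depth and Norm Exponents in the Generalization Bound for Weight-Normalized ReLU Residual Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines how far the width-free generalization bound of Chen, Mo, Yang and Wang for $\ell_{p,q}$-normalized Residual Networks (ResNets) can be improved. We treat the ReLU activation, bounded Lipschitz losses, and all $1/p+1/q\ge1$. For $k$ blocks, $n$ samples and $d$ inputs, their bound has order at least $K\sqrt{k/n}$, where $K$ is the product of norms (times $d^{1/2-1/p}$ if $p>2$). Suppose that the blocks have equal norm budgets, that their total and the output budget are at least one, and that $8\log_2(2Kn)\le d\le\min\{K^2,n\}$. We prove that, up to logarithmic factors, the worst-case generalization error is

$$\min\Big\{1,\ \frac{K}{\sqrt n},\ \frac{K^{\theta}(kd)^{(1-\theta)/2}}{\sqrt n}\Big\},\qquad \theta=\frac1{2/p+2/q-1}.$$

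For $p=q=1$ the last term is $(Kkd)^{1/3}/\sqrt n$. Thus, when $1/p+1/q>1$, the product of norms can be replaced by a root of it, but a power of the depth then becomes necessary, even at fixed total norm. We also give matching bounds for unequal budgets of bounded sum, and for the minimax regression risk.

## 1 Introduction

Residual connections [He *et al.*, 2016] make it practical to train networks with very many blocks, each of which changes its input only slightly. Norm-based capacity bounds aim to explain why such networks generalize. For plain networks, the $\ell_{p,q}$-norms of the weights give width-free control when $1/p+1/q\ge1$ [Neyshabur *et al.*, 2015], and the explicit dependence on depth can be reduced to a square root [Golowich *et al.*, 2018], [Xu and Wang, 2018]. [Chen *et al.*, 2019] gave a bound of this kind for ResNets with biases and with an activation after each shortcut.

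Their bound is linear in a product of norms $K$ and proportional to $\sqrt k$, and these two exponents are the same throughout the width-free region. This leads to our question: which pairs of exponents are possible?

In this paper we answer it for ReLU networks. Allowing logarithms and a polynomial in the input dimension, a bound $K^uk^v/\sqrt n$ with $v\ge0$ holds exactly when $u\ge\theta$ and $u+2v\ge1$.

The reason lies in the shortcuts. When $1/p+1/q>1$, the norm charges extra for placing many neurons in one layer. A ResNet can avoid this charge by spreading the neurons over many weak blocks, because shortcuts carry the input and a running sum for free. We show that no other use of depth does substantially better.

Our contributions are as follows.

1. We construct ResNets whose capacity grows polynomially with the depth at a fixed product of norms, for $1/p+1/q>1$.
2. We prove a width-free upper bound for general norm budgets. It matches the construction up to logarithms when the budgets are equal or have bounded sum, in the range of $d$ given above.
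3. We obtain the minimax regression risk under the same conditions, so the cost of depth applies to every learning algorithm.

Section 2 fixes notation, and Section 3 states the two capacity estimates. Section 4 contains the main results and comparisons. Section 5 treats arbitrary estimators. All proofs are in the supplementary material after the references.

## 2 Preliminary

Let $\sigma(t)=\max\{t,0\}$, let $1/p+1/p^*=1$, and let $\mathcal X=\{x\in\mathbb R^d:\|x\|_{p^*}\le1\}$. The norm $\|A\|_{p,q}$ is the $\ell_q$-norm of the vector of $\ell_p$-norms of the rows of $A$. Throughout, $1\le p,q\le\infty$ and

$$\beta=\frac1p+\frac1q-1\ge0,\qquad r=\frac1{1+\beta},\qquad \theta=\frac1{1+2\beta}.$$

**Definition 2.1.** *The class $\mathcal{RN}$.* It consists of the functions $f(x)=\langle v,z_k\rangle+v_0$, where $z_0=x$ and

$$u_i=\sigma(A_iz_{i-1}+\alpha_i),\qquad z_i=\sigma(B_iu_i+\alpha_i'+I_iz_{i-1}),\qquad i=1,\dots,k.$$

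The shortcut $I_i$ pads with zeros, and the widths are otherwise unrestricted. The weights satisfy

$$\|(A_i,\alpha_i)\|_{p,q}\le c_{i,1},\qquad \|(B_i,\alpha_i')\|_{p,q}\le c_{i,2},\qquad \|(v,v_0)\|_p\le c_{k+1}.$$

We call $z_0,\dots,z_k$ the *stream* and $a_i=c_{i,1}c_{i,2}$ the *budget* of block $i$. Put

$$b_i=\frac{a_i}{1+a_i},\qquad P_i=\prod_{j\le i}(1+a_j),\qquad D=d^{[1/2-1/p]_+},\qquad K=Dc_{k+1}P_k.$$

We always assume $c_{k+1}\ge1$ and $\sum_ia_i\ge1$. Then $K\ge2$ and $1/2\le\|b\|_1\le\log K$.

Let $L=\log(8+n+d+K+\sum_ic_{i,2})$. The letter $C$ denotes an absolute constant and $\Lambda$ a factor $CL^C$. Both may change from line to line. We write $X\asymp Y$ if $X/\Lambda\le Y\le\Lambda X$.

The lower bounds use one further hypothesis.

**Condition (L).** We have $8\log_2(2Kn)\le d\le\min\{K^2,n\}$. In addition, either all $a_i$ are equal, or $\sum_ia_i\le T$ for a constant $T$ on which $\Lambda$ may depend.

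## 3 The Estimation of the Capacity of $\mathcal{RN}$

The budgets affect capacity through one function.

**Definition 3.1.** *The margin profile.* For $t>0$ let

$$\Phi(t)=\sum_{i=1}^k\min\{b_i/t,\ (b_i/t)^r\}.$$

This function is continuous and decreases strictly from $\infty$ to $0$. For real $M,N>0$ define

$$\tau(M)=M\,\Phi^{-1}(M),\qquad \delta(N)=\frac{K\,\tau(N/d)}{\sqrt N}.$$

Intuitively, $\Phi(t)$ counts the neurons of output weight $t$ that the blocks can hold, and $\tau(M)$ is the total weight available to $M$ neurons.

With $t=\Phi^{-1}(M)$ we have $\tau(M)=\sum_i\min\{b_i,b_i^rt^{1-r}\}$. Hence $\tau$ is nonincreasing and equals $\|b\|_1$ for $M\le1$. For $\lambda\ge1$ we have $\Phi(t/\lambda^2)\ge\lambda\Phi(t)$, so

$$\tau(\lambda M)\ge\tau(M)/\lambda. \tag{1}$$

From $\Phi(t)\le t^{-r}\sum_ib_i^r$ and Hölder's inequality,

$$\tau(M)\le\min\{\|b\|_1,\ \|b\|_rM^{-\beta}\}\le\|b\|_1\min\{1,(k/M)^\beta\}. \tag{2}$$

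Equality holds throughout (2) when the budgets are equal.

**Theorem 3.2.** *Lower estimate.* Assume (L), and let $N$ be a power of two with $d\le N\le(2Kn)^4$. There are $N$ points of $\mathcal X$ and a family $\mathcal E$ of at least $2^{N-1}$ of their subsets, closed under complement, with the following property. For each $E\in\mathcal E$ and $0\le\lambda\le\delta(N)/\Lambda$, some $f\in\mathcal{RN}$ equals $\lambda\mathbf 1_E$ on these points.

For a sample $x_1,\dots,x_n$ and independent standard Gaussians $g_j$, put

$$Z_h=n^{-1/2}\sum_jg_jh(x_j),\qquad w(\mathcal F)=\mathbb E\sup_{h\in\mathcal F}Z_h.$$

We call $w(\mathcal F)$ the Gaussian complexity of $\mathcal F$.

**Theorem 3.3.** *Upper estimate.* For every sample and every real $1\le N\le n$, the class $\mathcal{RN}$ is a union of at most $e^{\Lambda N}$ classes, each of Gaussian complexity at most $\Lambda\big(\sqrt N\,\delta(N)+n^{-1/2}\big)$.

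## 4 The Generalization Bound for Weight-Normalized ResNets

**The Regression Problem.** We observe $n$ independent samples from a distribution $\mathcal D$ on $\mathcal X\times[-1,1]$. A loss $\psi(t,y)$ takes values in $[0,1]$ and is 1-Lipschitz in $t$. A $\gamma$-Lipschitz loss is covered by replacing $c_{k+1}$ with $\gamma c_{k+1}$.

**Definition 4.1.** *Worst-case generalization error.*

$$\mathrm{Gen}=\sup_{\mathcal D,\psi}\ \mathbb E\sup_{f\in\mathcal{RN}}\Big|\mathbb E_{\mathcal D}\,\psi(f(x),y)-\frac1n\sum_{j=1}^n\psi(f(x_j),y_j)\Big|.$$

### 4.1 Main Results

**Theorem 4.2.** Let $N_1$ solve $\delta(N_1)=1$. Then $\mathrm{Gen}\le\Lambda\sqrt{N_1/n}$. Under (L),

$$\mathrm{Gen}\asymp\min\{1,\sqrt{N_1/n}\}.$$

**Corollary 4.3.** *Explicit form.* For all budgets,

$$\mathrm{Gen}\le\Lambda\min\Big\{1,\ \frac K{\sqrt n},\ \frac{K^\theta(kd)^{(1-\theta)/2}}{\sqrt n}\Big\}.$$

Under (L) with equal budgets, this bound is attained up to a factor $\Lambda$.

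The table shows the matching rates when also $kd\le K^2\le n$.

| $(p,q)$ | Order of $\sqrt n\,\mathrm{Gen}$ |
|---|---|
| $(2,2)$, $(1,\infty)$ | $K$ |
| $(2,1)$, $(1,2)$ | $K^{1/2}(kd)^{1/4}$ |
| $(1,1)$ | $(Kkd)^{1/3}$ |

The depth factor matters when blocks are weak. For example, with $c_{i,1}=1$ and $c_{i,2}=1/k$, both $K$ and $L$ stay within constant factors as $k$ varies. If all $a_i\ge1$, then $k\le\log_2K$, so powers of $k$ are absorbed in $\Lambda$. In that case the gain from $K$ to $K^\theta$ is exponential in the depth whenever $\beta>0$.

**Corollary 4.4.** *All admissible exponents.* Fix $p,q$ and $u,v\ge0$. A bound $\mathrm{Gen}\le\Lambda d^CK^uk^v/\sqrt n$ holds for all $n,d,k$ and all budgets if and only if

$$u\ge\theta\qquad\text{and}\qquad u+2v\ge1.$$

**Corollary 4.5.** *Decaying budgets.* Fix $\alpha>1$, and let $c_{i,1}=1$, $c_{i,2}=i^{-\alpha}$ and $k\ge K^2$. Under (L), with $\Lambda$ depending on $\alpha$,

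$$\mathrm{Gen}\asymp\min\Big\{1,\ \frac{K^{\theta'}d^{(1-\theta')/2}}{\sqrt n}\Big\},\qquad \theta'=\frac1{2\min\{\alpha,\ 1/p+1/q\}-1}.$$

### 4.2 Comparisons

Corollary 4.4 of [Chen *et al.*, 2019] has order at least $K\sqrt{k/n}$, which is the pair $(u,v)=(1,1/2)$. The optimal pairs form the segment from $(1,0)$ to $(\theta,(1-\theta)/2)$.

Depth-free bounds are known for ResNets with no activation after the shortcut [E *et al.*, 2019], [Yun *et al.*, 2019]. The path-norm bound of [Gonon *et al.*, 2024] covers the present architecture and retains a square root of the depth. For plain networks, [Sellke, 2023] and [Shamir, 2026] refine the dependence on depth and on Frobenius norms.

All of these works estimate the Rademacher complexity of the network class. That quantity scales linearly with the output layer, and so do its lower bounds [Bartlett *et al.*, 2017], [Golowich *et al.*, 2018]. It therefore cannot reveal an exponent below one. Our proof uses the boundedness of the loss.

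The closest upper bounds are those of [Ledent *et al.*, 2025], who obtain fractional powers of a norm product under Schatten quasi-norm constraints. We share their idea of counting the parameters in a large part of the network and controlling the remainder by norms. Their bounds grow polynomially with the width, whereas ours are width-free and have matching lower bounds.

The closest lower bound is in [Neyshabur *et al.*, 2015]. It uses one neuron per point and, for $\beta\ge0$, shatters about $K^r$ points up to logarithms, with no gain from depth. With equal budgets our construction reaches about $\min\{K^2,K^{2\theta}(kd)^{1-\theta}\}$ points.

Two ingredients of that construction are known. Orthogonal ridge functions give lower bounds for shallow networks [Klusowski and Barron, 2017], and a ResNet can sum neurons across its blocks [Lin and Jegelka, 2018], [E *et al.*, 2019]. To our knowledge, the resulting depth exponent, its optimality, and the formula for unequal budgets are new.

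## 5 Parallel Extension to Arbitrary Estimators

Write $[t]$ for $t$ clipped to $[-1,1]$.

**Definition 5.1.** *Minimax risk.* Let

$$\mathrm{Risk}=\inf_{\hat f}\sup_{\mathcal D}\ \mathbb E\|\hat f-f^*\|_{L_2(\mathcal D)}^2.$$

The supremum is over distributions on $\mathcal X\times[-1,1]$ whose regression function is $f^*=[f]$ for some $f\in\mathcal{RN}$.

**Theorem 5.2.** Let $N_2$ solve $\delta(N_2)=\sqrt{N_2/n}$. Then $\mathrm{Risk}\le\Lambda N_2/n$. Under (L), $\mathrm{Risk}\asymp\min\{1,N_2/n\}$. In particular, under (L) with equal budgets,

$$\mathrm{Risk}\asymp\min\Big\{1,\ \frac K{\sqrt n},\ \Big(\frac K{\sqrt n}\Big)^{r}\Big(\frac{kd}n\Big)^{1-r}\Big\}.$$

Rates of order $n^{-1/2}$ are known for $\ell_1$-constrained plain networks [Taheri *et al.*, 2021], with a lower bound for sufficiently large input dimension [Golestaneh *et al.*, 2024]. Theorem 5.2 shows that in a ResNet the depth can take the place of that dimension. For $\beta>0$ and equal budgets, the risk grows with $kd$ until it reaches $\min\{1,K/\sqrt n\}$, which happens by the time $kd$ is of order $K\sqrt n$.

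## 6 Conclusion

### 6.1 Guidance on parameters

Under (L), the results suggest three rules for controlling worst-case error.

1. Taking $1/p+1/q$ strictly above one lowers the exponent of the norm product.
2. Dividing a fixed total budget equally among more blocks erodes this benefit. Nothing of it remains at $k\approx K^2/d$.
3. Budgets $a_i=i^{-\alpha}$ with $\alpha>1$ preserve the best exponent at every depth exactly when $\alpha\ge1/p+1/q$.

### 6.2 Future work

We have not determined the logarithmic factors. Matching bounds for constant input dimension, for unequal budgets of unbounded sum, and for other activations are also outside our results.

## References

[Bartlett *et al.*, 2017] P. Bartlett, D. Foster, M. Telgarsky. Spectrally-normalized margin bounds for neural networks. *NIPS*.

[Chen *et al.*, 2019] H. Chen, Z. Mo, Z. Yang, X. Wang. Theoretical investigation of generalization bound for residual networks. *IJCAI*.

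[E *et al.*, 2019] W. E, C. Ma, Q. Wang. A priori estimates of the population risk for residual networks. arXiv:1903.02154.

[Golestaneh *et al.*, 2024] P. Golestaneh, M. Taheri, J. Lederer. How many samples are needed to train a deep neural network? arXiv:2405.16696.

[Golowich *et al.*, 2018] N. Golowich, A. Rakhlin, O. Shamir. Size-independent sample complexity of neural networks. *COLT*.

[Gonon *et al.*, 2024] A. Gonon, N. Brisebarre, E. Riccietti, R. Gribonval. A path-norm toolkit for modern networks: consequences, promises and challenges. *ICLR*.

[He *et al.*, 2016] K. He, X. Zhang, S. Ren, J. Sun. Deep residual learning for image recognition. *CVPR*.

[Klusowski and Barron, 2017] J. Klusowski, A. Barron. Minimax lower bounds for ridge combinations including neural nets. *ISIT*.

[Ledent *et al.*, 2025] A. Ledent, R. Alves, Y. Lei. Generalization bounds for rank-sparse neural networks. arXiv:2510.21945.

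[Liang *et al.*, 2015] T. Liang, A. Rakhlin, K. Sridharan. Learning with square loss: localization through offset Rademacher complexity. *COLT*.

[Lin and Jegelka, 2018] H. Lin, S. Jegelka. ResNet with one-neuron hidden layers is a universal approximator. *NeurIPS*.

[Lindley, 1952] D. Lindley. The theory of queues with a single server. *Proc. Cambridge Philos. Soc.* 48.

[Meir and Zhang, 2003] R. Meir, T. Zhang. Generalization error bounds for Bayesian mixture algorithms. *JMLR* 4.

[Neyshabur *et al.*, 2015] B. Neyshabur, R. Tomioka, N. Srebro. Norm-based capacity control in neural networks. *COLT*.

[Sellke, 2023] M. Sellke. On size-independent sample complexity of ReLU networks. arXiv:2306.01992.

[Shamir, 2026] O. Shamir. A sample complexity bound for deep neural networks with Frobenius and operator norm constraints. arXiv:2612.08890.

[Taheri *et al.*, 2021] M. Taheri, F. Xie, J. Lederer. Statistical guarantees for regularized neural networks. *Neural Networks* 142.

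[Wainwright, 2019] M. Wainwright. *High-Dimensional Statistics*. Cambridge University Press.

[Xu and Wang, 2018] Y. Xu, X. Wang. Understanding weight normalized deep neural networks with rectified linear units. *NeurIPS*.

[Yun *et al.*, 2019] C. Yun, S. Sra, A. Jadbabaie. Are deep ResNets provably better than linear predictors? *NeurIPS*.

# Supplementary Material

## A Proof of Theorem 3.2

**Step 1: the points.** Let $d'$ be the power of two in $(d/8,d/4]$, and write $N=2^sd'$. Then $2\le s\le d/2$ and $s\le CL$.

Define unit vectors $\xi_1,\dots,\xi_{d'}$ of $\ell_{p^*}^{d'}$ as follows. For $p\le2$, take the rows of a Hadamard matrix multiplied by $d'^{-1/p^*}$. For $p>2$, take the standard basis. Our points are

$$x(u,j)=\tfrac12\big(u/s,\ \sigma(\xi_j),\ \sigma(-\xi_j),\ 0\big),\qquad u\in\{0,1\}^s,\quad j\le d'.$$

They lie in $\mathcal X$ and have nonnegative coordinates.

For $S\subset\{1,\dots,s\}$ put $u(S)=\sum_{l\in S}u_l$. Each subset $E$ of the points has a unique expansion

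$$2\cdot\mathbf 1_E(x(u,j))-1=\sum_S(-1)^{u(S)}\langle w_S,\xi_j\rangle,\qquad w_S\in\mathbb R^{d'}.$$

Take $E$ uniformly at random. For $p\le2$, each entry of $w_S$ is $d'^{1/p^*}$ times an average of $N$ independent signs. For $p>2$, it is an average of $2^s$ independent signs. By Hoeffding's inequality and a union bound over the $N$ entries, with probability at least $1/2$,

$$\max_S\|w_S\|_p\le\varrho:=\frac{\sqrt{2N\log(4N)}}{2^s\,d'^{[1/2-1/p]_+}}.$$

Let $\mathcal E$ consist of the sets satisfying this bound. It is closed under complement, since complementation negates each $w_S$.

**Step 2: a shallow representation.** The triangle wave

$$\phi(t)=\sigma(t+\tfrac12)-\tfrac12+2\sum_{l=1}^s(-1)^l\sigma(t-l+\tfrac12)$$

satisfies $\phi(l+t)=(-1)^lt$ for $l\in\{0,\dots,s\}$ and $|t|\le1/2$. For $E\in\mathcal E$ we therefore have, on our points,

$$\mathbf 1_E(x)=\sum_S\big(2^{-s-1}+\varrho\,\phi(\langle\alpha_S,x\rangle)\big),\qquad \alpha_S=(2s\mathbf 1_S,\ w_S/\varrho,\ -w_S/\varrho,\ 0).$$

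Call $\sigma(\langle\alpha,x\rangle+\alpha')$ a *unit neuron* if $\|(\alpha,\alpha')\|_p\le1$. The constant 1 is a unit neuron. Each neuron in the display has parameter norm at most $2s^2+2+s\le3s^2$, and $\varrho\ge2^{-s}$. Hence

$$\mathbf 1_E=\frac VM\sum_{j=1}^M\gamma_j\varphi_j,\qquad|\gamma_j|\le1,$$

with unit neurons $\varphi_j$, where

$$M=2^s(s+2)\le\Lambda N/d,\qquad V=6s^2\varrho M\le\Lambda\sqrt N/D.$$

**Step 3: distributing the neurons.** Use a stream of width $d+1$, holding the input and one accumulator. The nonnegative input passes through every block unchanged.

Block $i$ can add to the accumulator any combination of $m$ unit neurons with coefficients of size at most $a_im^{-1-\beta}$. To do so, scale the $m$ rows of its first layer by $c_{i,1}m^{-1/q}$. Give its second layer one nonzero row, with entries of size at most $c_{i,2}m^{-1/p}$.

Let $t=\Phi^{-1}(4M)$, and recall that $a_i\ge b_i$. A block with $b_i\ge t$ can write $\lfloor(b_i/t)^r\rfloor$ of the terms $t\gamma_j\varphi_j$. A block with $b_i<t$ can write up to a fraction $b_i/t$ of one term. These capacities sum to at least $\Phi(t)/2=2M$.

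List the terms with positive coefficients first, and let the blocks work through the list in order. A term consumes less than one unit of capacity from the blocks that do not finish it, and at most one unit from the block that does. So the list is completed.

At each of our points the partial sums first increase from zero, and then decrease to a nonnegative value. The ReLU after the shortcut therefore never alters them. The accumulator ends at $\tau(4M)\mathbf 1_E/(4V)$.

If $\sum_ia_i\le T$, then $c_{k+1}\ge e^{-T}K/D$. By (1) and monotonicity of $\tau$, the output layer can produce $\lambda\mathbf 1_E$ for every

$$0\le\lambda\le\frac{K\tau(N/d)}{\Lambda\sqrt N}=\frac{\delta(N)}\Lambda.$$

If all budgets equal $a$, perform the writing in the first $k_0=\lceil1/a\rceil\le k$ blocks only. Since $k/k_0\le2\|b\|_1\le2L$, equality in (2) shows that this reduces $\tau$ by a factor of at most $4L^2$. All written coefficients may be multiplied by $a_i/b_i=1+a$. Each remaining block multiplies the accumulator by $1+a$, using one neuron. The total gain is $(1+a)^{k-k_0+1}\ge P_k/e$, and the same conclusion follows. ∎

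## B Proof of Theorem 3.3

Fix the sample, and let $\|h\|_n^2=n^{-1}\sum_jh(x_j)^2$. The functional $w$ is additive under sums of classes. It is unchanged by translation, negation and taking convex hulls. Moving every function by at most $\eta$ in $\|\cdot\|_n$ changes it by at most $\sqrt n\,\eta$.

We use two standard consequences of the Sudakov–Fernique inequality and Gaussian concentration [Wainwright, 2019].

**(G1)** Applying a fixed 1-Lipschitz map at each sample point does not increase $w$. Also,
$$w(\{\max(h,h'):h\in\mathcal F,\ h'\in\mathcal F'\})\le w(\mathcal F)+w(\mathcal F').$$

**(G2)** Suppose that $\|h\|_n\le R_j$ on $\mathcal F_j$ for $j=1,\dots,J$. There is a random variable $\Gamma\ge0$ with $\mathbb E\Gamma^2\le C\log(2J)$ such that $\sup_{\mathcal F_j}Z_h\le w(\mathcal F_j)+R_j\Gamma$ for all $j$.

**Normalization.** Pad the stream to a common width. Subtract from each neuron its value at $x=0$. Divide $z_i$ by $P_i$, divide $u_i$ by $c_{i,1}P_{i-1}$, and divide each weight matrix by its norm bound. With $\sigma_t(h)=\sigma(h+t)-\sigma(t)$, the network becomes

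$$u_i=\sigma_\bullet(A_iz_{i-1}),\qquad z_i=\sigma_\bullet\big((1-b_i)z_{i-1}+b_iB_iu_i\big),\qquad f=f(0)+\frac KD\langle v,z_k\rangle. \tag{3}$$

Here each neuron has its own threshold, and $\|A_i\|_{p,q},\|B_i\|_{p,q},\|v\|_p\le1$. From now on we allow arbitrary thresholds. We write $A_{i,j}$ and $B_{i,l}$ for rows.

Since $q\le p^*$, the entrywise absolute values $|A_i|$ and $|B_i|$ are contractions of $\ell_{p^*}$. Thus all neurons in (3), and their arguments, are bounded by 1 on $\mathcal X$. Induction in the original network gives $|f(0)|\le K(1+\sum_ic_{i,2})$.

### B.1 One coordinate of the stream

A *chain* is a recursion $y_s=\sigma_{t_s}(y_{s-1}+h_s)$, $s=1,\dots,\ell$, of functions vanishing at $0$. This is the recursion of [Lindley, 1952]. Since $\sigma_t(h)=\max\{h-\sigma(-t),-\sigma(t)\}$, unrolling gives constants $e,e_s$ with

$$y_\ell=\max\Big\{y_0+G_0+e,\ \max_{1\le s\le\ell}(G_s+e_s)\Big\},\qquad G_s=\sum_{j>s}h_j. \tag{4}$$

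Let $\mathcal U,\mathcal U'$ be symmetric convex classes of functions that are bounded by 1 and vanish at $0$. For a bounded function $\xi$ with $\xi(0)=0$, let $\mathcal Y(\xi,\mu,\mu')$ be the set of outputs of all chains, of any length, satisfying three conditions:

- The start is $y_0=\pi\xi$ for some $\pi\in[0,1]$.
- An initial segment of increments has $h_s\in\mu_s\mathcal U$, with *masses* $\mu_s\ge0$ of sum at most $\mu$.
- The remaining increments have $h_s\in\mu_s\mathcal U'$, with masses of sum at most $\mu'$.

**Lemma B.1.** With $R=\|\xi\|_n+\mu+\mu'$,

$$w(\mathcal Y(\xi,\mu,\mu'))\le\mu\,w(\mathcal U)+\mu'w(\mathcal U')+CR\sqrt L.$$

*Proof.* By inserting identity steps, assume that the two sums of masses equal $\mu$ and $\mu'$. Put $\bar\mu=\mu+\mu'$ and $\lambda_s=\mu_1+\dots+\mu_s$. Interpolate $G(\lambda_s)=G_s$ linearly on $[0,\bar\mu]$. At every $x$, the path $G$ is 1-Lipschitz. Define

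$$H(\lambda)=G(\lambda)+\max_{s\ge1}\big(e_s-|\lambda-\lambda_s|\big).$$

Then $\max_\lambda H(\lambda)=\max_{s\ge1}(G_s+e_s)$. By (4), for some constant $t$,

$$y_\ell=\max\{y_0+t+H(0),\ \max_\lambda H(\lambda)\}.$$

Restrict $\lambda$ to the grid $\lambda^0,\dots,\lambda^{2J}$ that cuts each of $[0,\mu]$ and $[\mu,\bar\mu]$ into $J$ equal parts. This changes the maximum by at most $2\bar\mu/J$. The result equals $H(\bar\mu)+\tilde y_{2J}$, where

$$\tilde y_0=\sigma(y_0+t),\qquad \tilde y_j=\sigma\big(\tilde y_{j-1}+H(\lambda^{j-1})-H(\lambda^j)\big).$$

The function $H(\bar\mu)$ is constant and $y_\ell(0)=0$. Hence $y_\ell$ is within $4\bar\mu/J$ of $\tilde y_{2J}-\tilde y_{2J}(0)$.

The first $J$ increments lie in $(\mu/J)(\mathcal U+[-1,1])$ and the others in $(\mu'/J)(\mathcal U'+[-1,1])$. Also $|\tilde y_{2J}(0)-\sigma(t)|\le\bar\mu$. For fixed $(\pi,t)$, repeated use of (G1) therefore bounds the complexity of the functions $\tilde y_{2J}-\tilde y_{2J}(0)$ by

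$$\mu w(\mathcal U)+\mu'w(\mathcal U')+2\bar\mu.$$

These functions have $\|\cdot\|_n\le R$. On the sample they are unchanged if $t$ is clipped to $[-2\sqrt nR,2\sqrt nR]$. A grid of $O(n^{3/2})$ pairs $(\pi,t)$ thus approximates all of them to within $CR/\sqrt n$. Apply (G2) to this grid and let $J\to\infty$. ∎

### B.2 All neurons

Let $\mathcal V_i$ consist of the functions $\langle v,z_j\rangle$ with $j\le i$ and $\|v\|_p\le1$, over all networks (3). Let $\mathcal U_i\supset\mathcal V_i$ be the symmetric convex hull of $\{\sigma_t\circ h:h\in\mathcal V_i,\ t\in\mathbb R\}$. Discretizing $t\in[-1,1]$ and using (G1) and (G2) gives

$$w(\mathcal U_i)\le w(\mathcal V_i)+C\sqrt L. \tag{5}$$

By homogeneity and Hölder's inequality,

$$u_{s,j}\in\|A_{s,j}\|_p\,\mathcal U_{s-1},\qquad \langle B_{s,l},u_s\rangle\in\|B_{s,l}\|_p\,\mathcal U_{s-1}.$$

Multiplying $z_{s,l}$ by $P_s/P_j$ shows that $z_{j,l}$ is the output of a chain. Its start is $z_{0,l}/P_j$, and its masses are

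$$\pi_s\|B_{s,l}\|_p,\qquad\text{where }\ \pi_s=b_sP_s/P_j\le b_s\ \text{ and }\ \sum_{s\le j}\pi_s\le1. \tag{6}$$

**Lemma B.2.** $w(\mathcal U_k)\le CDL^{3/2}$.

*Proof.* First, $\big\|(\|z_{0,l}\|_n)_l\big\|_{p^*}\le D$. For $p^*\ge2$ this is Minkowski's inequality. For $p^*<2$ it follows by comparison with the $\ell_2$-norm on $\mathbb R^d$. By (G2) and (5), $w(\mathcal U_0)\le CD\sqrt L$.

Take $i<i'$ with $\sum_{s=i+2}^{i'}b_s\le1/2$, and set $\mathcal U=\mathcal U_i$ and $\mathcal U'=\mathcal U_{i'}$. We claim that there is $\Gamma\ge0$ with $\mathbb E\Gamma\le C\sqrt L$ such that

$$|Z_y|\le\mu w(\mathcal U)+\mu'w(\mathcal U')+(\|z_{0,l}\|_n+\mu+\mu')\,\Gamma \tag{7}$$

for all $l,\mu,\mu'$ and all $y\in\mathcal Y(z_{0,l},\mu,\mu')$.

To see this, rescale so that the three numbers in the bracket sum to one. Round each up to a multiple of $n^{-1/2}$, which enlarges the class. Since $w(\mathcal U),w(\mathcal U')\le\sqrt n$, the bound of Lemma B.1 grows by at most $C\sqrt L$. There are at most $d+1$ distinct functions $z_{0,l}$, so $O(dn^{3/2})$ classes remain. Applying (G2) to them and their negatives proves (7).

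For $j\le i'$, apply (7) to $z_{j,l}$, taking the steps $s\le i+1$ as the initial segment. Put $\lambda=\sum_{i+2\le s\le j}\pi_s\le1/2$. By (6), the vectors of the two total masses, indexed by $l$, have $\ell_{p^*}$-norms at most $1-\lambda$ and $\lambda$. Hölder's inequality and $w(\mathcal U_i)\le w(\mathcal U_{i'})$ give

$$w(\mathcal V_{i'})\le\tfrac12w(\mathcal U_i)+\tfrac12w(\mathcal U_{i'})+CD\sqrt L.$$

With (5), this yields $w(\mathcal U_{i'})\le w(\mathcal U_i)+CD\sqrt L$.

Start at $i=0$ and always take $i'\le k$ maximal. Every step but the last has $\sum_{s=i+2}^{i'+1}b_s>1/2$, and these index ranges are disjoint. So we reach $k$ in at most $2\|b\|_1+1\le3L$ steps. ∎

From now on let $\mathcal U=\mathcal U_k$, and let $\mathcal Q\supset\mathcal U$ be the symmetric convex hull of $\mathcal Y(0,1,0)$. The two lemmas and (G2) give $w(\mathcal Q)\le\Lambda D$.

For $N<d$ we have $\sqrt N\delta(N)=K\|b\|_1\ge K/2$. Theorem 3.3 then follows from Lemma B.2 by splitting $\mathcal{RN}$ according to $\lfloor nf(0)\rfloor$. Assume henceforth that $N\ge d$.

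### B.3 The decomposition

Put $t=\Phi^{-1}(N/d)$, $m_i=\lfloor(b_i/t)^r\rfloor$, $M=1+\sum_im_i$ and $\tau=\tau(N/d)$. Since $1-r\beta=r$,

$$M\le2N/d,\qquad \sum_ib_i(1+m_i)^{-\beta}\le t\,\Phi(t)=\tau. \tag{8}$$

A nonincreasing sequence $\rho\ge0$ satisfies $\rho_j\le j^{-1/q}\|\rho\|_q$. As $\beta=1/q-1/p^*$, this gives the Stechkin-type bounds

$$\|(j^\beta\rho_j)_j\|_{p^*}\le\|\rho\|_q,\qquad \|(\rho_j)_{j\ge h}\|_{p^*}\le h^{-\beta}\|\rho\|_q\quad(h>0). \tag{9}$$

**Step 1: retain few edges.** Fix a network (3). Number the neurons of $u_i$ by decreasing $\|A_{i,j}\|_p$. Let $\mathrm{rk}_i(l)$ be the rank of row $l$ of $B_i$ in decreasing order of norm.

Call a stream coordinate *new* if it is not one of the $d$ input coordinates. Number the new coordinates $l=1,2,\dots$ by decreasing

$$\kappa_l=\sum_ib_i\|B_{i,l}\|_p.$$

Then $\|\kappa\|_q\le\|b\|_1$, and (6) gives $z_{i,l}\in\kappa_l\mathcal Q$ for each new coordinate.

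Besides the shortcuts, retain the following edges:

- In $A_i$, retain the edges into a neuron $j\le m_i$ from the input coordinates and from new coordinates $l$ with $jl\le m_i$.
- In $B_i$, retain the edge from neuron $j$ to coordinate $l$ if $j\cdot\mathrm{rk}_i(l)\le m_i$.
- In $v$, retain the edges from the input coordinates and the first $M$ new coordinates.

By (8), these three rules retain at most $\Lambda N$ edges.

Say that a neuron has *remainder* $\varepsilon$ if the sum over its discarded incoming edges lies in $\varepsilon\mathcal Q$. By Hölder's inequality and (9), valid remainders are

$$\begin{aligned}
&\|b\|_1(1+m_i)^{-\beta}\,j^\beta\|A_{i,j}\|_p&&\text{for }u_{i,j}\text{ with }j\le m_i,\\
&b_i(1+m_i)^{-\beta}\,\mathrm{rk}_i(l)^\beta\|B_{i,l}\|_p&&\text{for }z_{i,l},\\
&\|b\|_1M^{-\beta}\le\tau&&\text{for the output.}
\end{aligned}$$

In the second line the discarded sum lies in the same multiple of $\mathcal U$. All remainders are at most $L$.

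The *influence* $\omega$ of a neuron is the sum, over retained paths from it to the output, of the products of absolute weights. Neurons $u_{i,j}$ with $j>m_i$ have influence zero. The transposes of $|A_i|$ and $|B_i|$ are contractions of $\ell_p$. By backward induction, the influences on $z_i$ have $\ell_p$-norm at most 1, and those on $u_i$ have $\ell_p$-norm at most $b_i$. Hölder's inequality in each layer, with (8) and (9), gives

$$\sum_\nu\omega_\nu\varepsilon_\nu\le(\|b\|_1+2)\,\tau. \tag{10}$$

**Step 2: contract the shortcuts.** The retained graph may still contain many stream neurons. Call a stream neuron *active* if it belongs to $z_0$ or touches a retained edge other than a shortcut. Delete the stream neurons that follow the last active one on their coordinate, since they have no influence.

Consider a maximal run of inactive neurons $z_{i+1,l},\dots,z_{j,l}$ between two active ones. After rescaling, it is a chain started at $(P_i/P_j)z_{i,l}$ whose increments are the discarded sums. Its total mass is

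$$\varepsilon=\sum_{i<s\le j}(P_s/P_j)\,\varepsilon_{s,l}\le1-P_i/P_j.$$

The inner maximum in (4), minus its value at $0$, is itself the output of a chain started at zero. Therefore

$$z_{j,l}=\max\{(P_i/P_j)z_{i,l}+S+e,\ Q+e'\},\qquad S,Q\in\varepsilon\mathcal Q.$$

Evaluation at $0$ gives $\max\{e,e'\}=0$. Apart from these constants, both arguments are bounded by 1, so we may take $e,e'\in[-2,0]$.

Replace the run by this single gate, with remainder $\varepsilon$. The influence of $z_{s,l}$ was $P_s/P_j$ times that of $z_{j,l}$, so (10) is preserved.

An ordinary neuron has the same form with $Q=0$. So does the output $h=\langle v,z_k\rangle$, since $h=\max\{h,-1\}$. Drop the zero coordinates of $z_0$. The function $h$ is now computed from $x$ by a circuit with at most $J=\lceil\Lambda N\rceil$ gates and edges in total, where

$$y_\nu=\max\Big\{\sum_{\nu'}W_{\nu\nu'}y_{\nu'}+S_\nu+e_\nu,\ Q_\nu+e'_\nu\Big\},\qquad S_\nu,Q_\nu\in\varepsilon_\nu\mathcal Q.$$

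All weights, gate values and influences have size at most 1.

**Step 3: count the circuits.** Let $\eta=1/(nKJ)$. Round the weights and constants toward zero, and the remainders upward, to multiples of $\eta$. Keep the functions $S_\nu,Q_\nu$. Influences do not increase, and the output changes by at most $J\eta$.

Group the networks by their circuit graph, their rounded numbers, and $\lfloor nf(0)\rfloor$. There are at most $e^{\Lambda N}$ groups.

Within a group, let the functions $S_\nu,Q_\nu$ of the rounded circuit range freely over $\varepsilon_\nu\mathcal Q$. By (G1),

$$w(y_\nu)\le\sum_{\nu'}|W_{\nu\nu'}|\,w(y_{\nu'})+2\varepsilon_\nu w(\mathcal Q).$$

The inputs are fixed functions and have complexity zero. By (10), the output has complexity at most $2w(\mathcal Q)\big((\|b\|_1+2)\tau+J\eta\big)$. Multiplying by $K/D$ and adding the rounding errors bounds the complexity of the group by $\Lambda(K\tau+n^{-1/2})$. Since $K\tau=\sqrt N\delta(N)$, the proof is complete. ∎

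## C Proofs for Sections 4 and 5

We have $\tau\le\|b\|_1$, with equality on $(0,1]$. It follows that

$$\min\{d,K^2/4\}\le N_1\le K^4,\qquad \min\{d,K\sqrt n/2\}\le N_2\le K^2\sqrt n. \tag{11}$$

In particular $N_1,N_2\ge1$. Each upper bound is trivial if the corresponding number exceeds $n$, so we exclude that case in their proofs.

**Upper bound in Theorem 4.2.** By symmetrization, $\mathrm{Gen}$ is at most $Cn^{-1/2}$ times the worst-case Gaussian complexity of the loss class together with its negative. Apply Theorem 3.3 with $N=N_1$. By (G1), each of the resulting loss classes has complexity at most $\Lambda\sqrt{N_1}$. The losses are bounded by 1, so (G2) bounds the complexity of the union by $\Lambda\sqrt{N_1}$. ∎

**Upper bound in Theorem 5.2.** We use the offset method of [Liang *et al.*, 2015]. Let $\mathsf P$ and $\mathsf P_n$ denote the true and empirical means. Put $\zeta=y-f^*(x)$, and let $h$ range over the functions $[f]-f^*$, so that $|h|\le2$.

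Choose $[f]$ to minimize the empirical squared error to within $1/n$. The corresponding $\hat h$ satisfies $\mathsf P_n(\hat h^2-2\zeta\hat h)\le1/n$. Hence

$$\mathsf P\hat h^2\le\frac4n+\sup_h(\mathsf Ph^2-2\mathsf P_nh^2)+\sup_h\mathsf P_n(8\zeta h-2h^2).$$

Let $\epsilon_j$ be independent signs, and let $y_j'$ be an independent copy of $y_j$ given $x_j$. Symmetrization bounds the expectations of the two suprema by

$$\mathbb E\sup_h\mathsf P_n(3\epsilon h^2-h^2)\qquad\text{and}\qquad\mathbb E\sup_h\mathsf P_n\big(8\epsilon(y-y')h-2h^2\big).$$

The contraction inequality of [Meir and Zhang, 2003] states that, for $C$-Lipschitz maps $\phi_j$ and any offset $F$,

$$\mathbb E\sup_h\Big[F(h)+\sum_j\epsilon_j\phi_j(h(x_j))\Big]\le\mathbb E\sup_h\Big[F(h)+C\sum_j\epsilon_jh(x_j)\Big].$$

Apply it, and replace the signs by Gaussians using Jensen's inequality. Both expectations are then at most $\mathbb E\sup_h(Cn^{-1/2}Z_h-\|h\|_n^2)$.

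Take the classes of Theorem 3.3 with $N=N_2$. They have complexity at most $W=\Lambda N_2/\sqrt n$, and this persists after clipping. Split each according to $j=\lceil n\|h\|_n^2\rceil\le4n$. By (G2), the last supremum is at most

$$\frac{CW}{\sqrt n}+\max_j\frac{C\sqrt j\,\Gamma-j+1}n\le\frac{CW}{\sqrt n}+\frac{C^2\Gamma^2+1}n,$$

where $\mathbb E\Gamma^2\le\Lambda N_2$. Its expectation is at most $\Lambda N_2/n$. ∎

**Lower bounds.** Condition (L) forces $d\ge64$. For $i\in\{1,2\}$, take a power of two $N\in[4N_i,8N_i)$. By (11) and (L), $d\le N\le(2Kn)^4$. By (1), $\delta(N)\ge\delta(N_i)/C$. Let $x$ be uniform on the points of Theorem 3.2.

*Theorem 4.2.* Let $y$ be an independent fair sign, and let $\psi(t,y)=(1-y[t])/2$. Every function has true risk $1/2$. Take $\lambda=\min\{1,\delta(N)/\Lambda\}$.

Put $Y_x=\sum_{j:x_j=x}y_j$ and $E=\{x:Y_x>0\}$, deciding ties by fair coins. The set $E$ is uniform and independent of $(|Y_x|)_x$. With probability at least $1/2$, both $E$ and its complement belong to $\mathcal E$. One of the two corresponding networks then has generalization error at least $\frac\lambda{4n}\sum_x|Y_x|$.

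With $m=n/N$, we have $\mathbb EY_x^2=m$ and $\mathbb EY_x^4\le m+3m^2$. Hölder's inequality gives $\mathbb E|Y_x|\ge m/\sqrt{1+3m}$. Thus

$$\mathrm{Gen}\ge\frac{\lambda}{8\sqrt{1+3n/N}}\ge\frac{\min\{1,\sqrt{N_1/n}\}}\Lambda.$$

*Theorem 5.2.* A Hamming ball of radius $N/4$ contains at most $2^Ne^{-N/8}$ sets. So $\mathcal E$ contains at least $e^{N/8}/2\ge e^{N/9}$ sets at pairwise distance greater than $N/4$. For each such $E$, let $y\in\{\pm1\}$ have conditional mean $\lambda\mathbf 1_E(x)$, where

$$\lambda=\min\Big\{\frac12,\ \frac{\delta(N)}\Lambda,\ \frac1{10}\sqrt{\frac Nn}\Big\}.$$

The squared $L_2$-distances between the regression functions are at least $\lambda^2/4$. The Kullback–Leibler divergences between the laws of the samples are at most $2n\lambda^2\le N/50$. By Fano's inequality, every test for $E$ errs with average probability at least

$$1-\frac{N/50+\log2}{N/9}\ge\frac12.$$

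Hence $\mathrm{Risk}\ge\lambda^2/32\ge\min\{1,N_2/n\}/\Lambda$. ∎

**Corollary 4.3 and the explicit risk.** By (2),

$$\delta(N)\le K\|b\|_1N^{-1/2}\min\{1,(kd/N)^\beta\},$$

with equality for equal budgets. Solve for $N_1$ and $N_2$, and use $1/2\le\|b\|_1\le L$. ∎

**Corollary 4.4.** For $\theta\le u\le1$, a weighted geometric mean of the last two terms in Corollary 4.3 gives $\mathrm{Gen}\le\Lambda K^u(kd)^{(1-u)/2}/\sqrt n$. This proves sufficiency, including for $u>1$.

For necessity, let $K\to\infty$ and take

$$n=\lceil K^2\rceil,\qquad d=\lceil8\log_2(2Kn)\rceil,\qquad c_{i,1}=1,\qquad c_{i,2}=1/k,$$

with $c_{k+1}$ chosen to give the value $K$. Condition (L) holds for large $K$, and both $d$ and $L$ are $O(\log K)$. The choice $k=1$ forces $u\ge\theta$. The choice $k=\lceil K^2\rceil$ forces $u+2v\ge1$. ∎

**Corollary 4.5.** Here $i^{-\alpha}/2\le b_i\le i^{-\alpha}$. Put $\alpha_0=\min\{\alpha,1+\beta\}$. Splitting the sum at $i=t^{-1/\alpha}$ gives

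$$\Phi(t)\le C_\alpha\log(2/t)\,t^{-1/\alpha_0}\qquad(0<t\le1).$$

Conversely, let $1\le M\le K^2$. The first block alone gives $\Phi(M^{-1-\beta}/2)\ge M$. The first $\lceil M\rceil$ blocks give $\Phi(\lceil M\rceil^{-\alpha}/2)\ge M$. Hence $\tau(M)\asymp M^{1-\alpha_0}$ on this range.

It follows that $\delta(K^{2\theta'}d^{1-\theta'})\asymp1$. Since $\sqrt N\delta(N)$ is nonincreasing, $N_1\asymp K^{2\theta'}d^{1-\theta'}$, and Theorem 4.2 applies. ∎
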